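\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\DD}{\mathrm{D}}

\begin{document}

\title[Distributed Dykstra under total asynchrony]{The worst-case convergence rate of the distributed Dykstra's algorithm under total asynchrony}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pang's distributed Dykstra's algorithm minimizes a sum of $n$ strongly convex functions over a time-varying graph. For smooth functions with condition number $\kappa$, its known linear rate deteriorates with the number of steps that fast agents take while the slowest agent acts once. We allow this number to be arbitrary. We prove that, for $n$ and $\kappa$ above an absolute constant, the worst-case number of rounds needed to halve the duality gap is $(1+n/\kappa)^{\gamma}$, where $c\kappa/\log\kappa\le\gamma\le C\kappa\log\kappa$. For each fixed condition number, the algorithm therefore needs only polynomially many rounds in the size of the network, in every dimension and for every order of the steps. The degree of the polynomial must grow almost linearly with $\kappa$, even for ridge regression on a path.
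\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $V$ be a set of $n$ nodes and let $X$ be a finite dimensional Hilbert space. Node $i$ holds a point $\bar x_i\in X$ and a convex function $f_i:X\to\R$ whose gradient is $L$-Lipschitz. Put $\kappa:=1+L$. The nodes exchange information along the edges of a time-varying undirected graph in order to find the minimizer $x^*$ of
\begin{equation}\label{eq:primal}
\min_{x\in X}\ \sum_{i\in V}\Big[\tfrac12\|x-\bar x_i\|^2+f_i(x)\Big].
\end{equation}

\begin{example}
(Problems of the form \eqref{eq:primal}) If every $f_i$ is zero, then \eqref{eq:primal} is the averaged consensus problem. If $F_i$ is $\alpha$-strongly convex and $\nabla F_i$ is $\alpha\kappa$-Lipschitz, then $f_i:=F_i/\alpha-\frac12\|\cdot\|^2$ and $\bar x_i:=0$ turn $\min\sum_iF_i$ into \eqref{eq:primal}. So $\kappa$ is the usual condition number.
\end{example}

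We measure time in \emph{rounds}. A round is a stretch of steps in which every node consults its function at least once and the edges that are used connect $V$. The duration of a round is set by the slowest nodes and links, and the others may take any number of steps in the meantime. By \emph{total asynchrony} we mean that this number is not bounded and that the order of the steps is arbitrary.

\subsection{Distributed optimization}

For averaged consensus, total asynchrony is harmless. The argument of Nedi\'c, Olshevsky, Ozdaglar and Tsitsiklis \cite{NOOT} shows that a round of pairwise averaging multiplies the variance by at most $1-c/n^2$, however many steps it contains. That argument sorts the values held by the nodes. It has no direct counterpart for \eqref{eq:primal}, where functions with different Hessians couple the coordinates.

For optimization, the rates for time-varying graphs in \cite{NOS} depend on the length of the window in which the graph becomes connected. The analysis of dual ascent in \cite{BAG} assumes bounded asynchrony, and \cite{EHM} uses random activations. Rates per round that are free of delay bounds are proved in \cite{MIMA} for a method with a central node. The decentralized methods of \cite{WLMJ} tolerate total asynchrony and delayed messages, but converge to an approximation of $x^*$.

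\subsection{Distributed Dykstra's algorithm}

Dykstra's algorithm \cite{Dyk,BD} is block coordinate ascent on a dual problem \cite{Han,GM}. Pang \cite{Pa,Pb} used this to obtain a deterministic decentralized method for \eqref{eq:primal}. In its simplest form, an edge averages the estimates of its two endpoints, and a node takes either a proximal step or a bundle step with two cuts. The method has no step size, and no node needs to know $n$, $L$ or the speed of the other nodes. It can therefore be run under total asynchrony without any change.

\subsubsection{Convergence rates}

Pang \cite[Section 3]{Pc} proved linear convergence when a round has at most $\bar w$ steps and begins with a step at all nodes. The contraction factor obtained there is of the form $1-c/\bar w$, with $c$ depending on the problem. The guarantee thus gets worse when some agents become faster, and it is void if $\bar w$ is not bounded. This leads to our question:
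\begin{equation}\label{eq:question}
\begin{array}{l}
\text{How many rounds does the distributed Dykstra's algorithm need}\\
\text{when the number of steps in a round is unrestricted?}
\end{array}
\end{equation}

For quadratic $f_i$, the block steps of the algorithm are orthogonal projections. Estimates that hold for all products of finitely many projections appear in \cite{Mes,KKM,GT}. Their inductions, over the dimension or the number of subspaces, lose a factor at each stage, so they do not give bounds polynomial in $n$.

\subsection{Contributions of this paper}\label{sub:contrib}

Let $T(n,\kappa)$ be the worst-case number of rounds needed to halve the duality gap (Definition \ref{def:round}). We answer \eqref{eq:question} by showing that there are absolute constants $c,C>0$ such that
\begin{equation}\label{eq:main}
\Big(1+\frac n\kappa\Big)^{c\kappa/\log\kappa}\ \le\ T(n,\kappa)\ \le\ \Big(1+\frac n\kappa\Big)^{C\kappa\log\kappa}
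\qquad\text{for all }n,\kappa\ge C.
\end{equation}

In Section \ref{sec:upper}, we prove the upper bound as an explicit contraction in every round, valid for all $n$ and $\kappa$. To our knowledge, this is the first bound for the algorithm, beyond averaging, that is both polynomial in $n$ and independent of $\bar w$. It needs no synchronized step. It also covers pairwise equalizing \cite{LTRB}, which is a special case of the algorithm. The proof is an induction on length scales: to travel $20\kappa$ times farther by small steps, a crowd of nodes must be larger by a factor $1+\frac1{16\kappa}$. Counting the particles needed to reach a given distance is in the spirit of the analysis of the East model \cite{CDG}, though our growth comes from a conservation law.

In Section \ref{sec:lower}, we prove the lower bound. In particular, no estimate $T(n,\kappa)\le C(\kappa)\,n^{b}$ holds with $b$ independent of $\kappa$. By contrast, $O(n^3\kappa)$ rounds suffice when a round has $O(n)$ steps (Remark \ref{rem:short}). The slowdown is therefore caused by additional steps, none of which increases the gap. The fact that many small projections can move a vector far with little loss of norm underlies \cite{KP}, and the zigzag of Lemma \ref{lem:gear} resembles Nesterov's Chebyshev--Rosenbrock valley \cite{GO}. The main step is Lemma \ref{lem:relay}, which makes the degree in $n$ grow with $\kappa$.

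As in \cite{Pc}, steps are atomic, so messages are not delayed. We assume that an edge averages whole vectors, and do not treat the variant in \cite{Pb,Pc} that averages one coordinate at a time.

\subsection{Notation}

Unlike in \cite{Pc}, $n$ always denotes $|V|$. The closed ball with center $p$ and radius $r$ is $\B(p,r)$. A superscript $+$ marks the value of a variable after a step.

\section{Algorithm statement and preliminaries}

This section restates the algorithm of \cite{Pa,Pb,Pc} in the variables that the nodes store, and records estimates for one step. A \emph{state} consists of a point $x_i\in X$ and an affine function $\ell_i\le f_i$ for each $i\in V$, such that the slopes $z_i:=\nabla\ell_i$ satisfy
\begin{equation}\label{eq:state}
\sum_{i\in V}(x_i+z_i)=\sum_{i\in V}\bar x_i .
\end{equation}
The $z_i$ are the dual variables of the nodes. The dual variables of the edges enter only through the $x_i$.

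\begin{alg}\label{alg}
(Distributed Dykstra's algorithm) Start from any state and perform steps of the following two kinds in any order. Variables that are not mentioned keep their values.

\emph{Block step.} Choose a set $S$ of nodes and edges. The nodes in $S$ are \emph{active}. The \emph{groups} are the connected components of the graph on $V$ formed by the edges in $S$. For each group $G$, let $x_G$ minimize
\[
\sum_{i\in G}\tfrac12\|x-x_i\|^2+\sum_{i\in G\cap S}(f_i-\ell_i)(x).
\]
Set $x_i^+:=x_G$ for $i\in G$. For $i\in G\cap S$, let $\ell_i^+$ be the tangent of $f_i$ at $x_G$.

\emph{Two-cut step.} Choose one \emph{active} node $i$. The \emph{groups} are the singletons. Let $\tilde\ell_i$ be the tangent of $f_i$ at $x_i$, and let $x_i^+$ minimize
\[
\tfrac12\|x-x_i-z_i\|^2+\max\{\ell_i,\tilde\ell_i\}(x).
\]
Let $\ell_i^+$ be the affine function with slope $z_i^+:=x_i+z_i-x_i^+$ that agrees with $\max\{\ell_i,\tilde\ell_i\}$ at $x_i^+$.
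\end{alg}

A block step is an average if $S$ is one edge, and a proximal step if $S$ is one node. It is a pairwise equalizing step if $S$ is an edge together with its endpoints. The optimality conditions show that $\ell_i^+\le f_i$ and that, for every group $G$,
\begin{equation}\label{eq:conserve}
x_i^+\text{ is the same for all }i\in G,\qquad \sum_{i\in G}(x_i^++z_i^+)=\sum_{i\in G}(x_i+z_i).
\end{equation}
So steps take states to states. For a state, define
\[
H(p):=\sum_{i\in V}\Big[\tfrac12\|x_i-p\|^2+(f_i-\ell_i)(p)\Big],\qquad h:=H(x^*).
\]
By \eqref{eq:state}, $H(p)$ is the objective of \eqref{eq:primal} at $p$ minus the dual value $\sum_i[\frac12\|\bar x_i\|^2-\frac12\|x_i\|^2+\ell_i(0)]$. Hence $h$ is the duality gap studied in \cite{Pc}, and
\begin{equation}\label{eq:gap}
\sum_{i\in V}\tfrac12\|x_i-x^*\|^2\le h\le H(p)\quad\text{for all }p\in X.
\end{equation}

\begin{defn}\label{def:round}
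A \emph{round} is a finite sequence of steps in which every node is active at least once and the edges that are used connect $V$. Let $T(n,\kappa)$ be the least integer $T$ such that, for all $X$, all $f_i$ and $\bar x_i$ as in \eqref{eq:primal} and all starting states, any $T$ consecutive rounds reduce $h$ to at most half of its starting value.
\end{defn}

The function $\varphi:=f_i-\ell_i$ is nonnegative and has an $L$-Lipschitz gradient. The descent lemma gives, for all $y,p\in X$,
\begin{equation}\label{eq:smooth}
\|\nabla\varphi(y)\|^2\le2L\varphi(y)\quad\text{and}\quad\varphi(p)\le2\varphi(y)+L\|p-y\|^2 .
\end{equation}

\begin{lem}\label{lem:step}
(One step) No step increases $h$. If $h-h^+\le D$, then:
\begin{enumerate}
\item[(i)] $\sum_{i}\|x_i^+-x_i\|^2\le2D$.
\item[(ii)] If $i$ is active, then $(f_i-\ell_i)(y)\le4\kappa D$ for some $y\in\{x_i,x_i^+\}$.
\item[(iii)] If $i$ is active, then $\|z_i-\nabla f_i(x_i)\|$ and $\|z_i^+-\nabla f_i(x_i^+)\|$ are at most $3\kappa\sqrt{2D}$.
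\end{enumerate}
\end{lem}

\begin{proof}
Expand $h-h^+$ around the points $x_i^+$. The terms $\langle x_i+z_i-x_i^+-z_i^+,x_i^+-x^*\rangle$ sum to zero on each group by \eqref{eq:conserve}, which leaves
\begin{equation}\label{eq:decrease}
h-h^+=\sum_{i\in V}\Big[\tfrac12\|x_i^+-x_i\|^2+(\ell_i^+-\ell_i)(x_i^+)\Big].
\end{equation}
Every term is nonnegative, so $h^+\le h$ and (i) holds.

In a block step, $\ell_i^+(x_i^+)=f_i(x_i^+)$ for active $i$, which gives (ii) with $y=x_i^+$. In a two-cut step, put $\eta:=(f_i-\ell_i)(x_i)$. Then
\[
D\overset{\eqref{eq:decrease}}{\ge}(\tilde\ell_i-\ell_i)(x_i^+)\overset{\eqref{eq:smooth}}{\ge}\eta-\sqrt{2L\eta}\sqrt{2D}\ge\tfrac12\eta-2LD,
\]
which gives (ii) with $y=x_i$.

By (ii) and \eqref{eq:smooth}, $\|z_i-\nabla f_i(y)\|\le2\kappa\sqrt{2D}$. Together with (i), this bounds the first norm in (iii). The second norm is zero after a block step. In a two-cut step, $y=x_i$ and $\|z_i^+-z_i\|=\|x_i^+-x_i\|$, so the second norm is at most $2\kappa\sqrt{2D}+(1+L)\sqrt{2D}$.
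\end{proof}

\section{Linear convergence when rounds have unbounded length}\label{sec:upper}

If a round decreases $h$ only slightly, then all its steps are short. The difficulty is that very many short steps might add up to a long journey. We show that the length of such a journey is limited by the number of nodes. Fix $\epsilon>0$.

\begin{defn}\label{def:quiet}
An \emph{$\epsilon$-quiet path} is a family of vectors $(x_i^t,z_i^t)$, where $i\in V$ and $t$ runs over a finite interval $I$ of integers, such that whenever $t,t+1\in I$:
\begin{enumerate}
\item[(Q1)] $\|x_i^{t+1}-x_i^t\|\le\epsilon$ for all $i$.
\item[(Q2)] $V$ can be partitioned into groups such that, on each group, the $x_i^{t+1}$ coincide and $\sum(x_i^{t+1}+z_i^{t+1})=\sum(x_i^t+z_i^t)$.
\item[(Q3)] If $z_i^{t+1}\ne z_i^t$, then $\|z_i^s-\nabla f_i(x_i^s)\|\le\kappa\epsilon$ for $s=t$ and $s=t+1$.
\end{enumerate}
Its \emph{trace} is the set $\{x_i^t:i\in V,\ t\in I\}$. Two points of the trace are in the same \emph{cluster} if they are joined by a chain of points of the trace with consecutive distances at most $\epsilon$.
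\end{defn}

The restriction of an $\epsilon$-quiet path to a subinterval is again $\epsilon$-quiet. By (Q1), each node stays in one cluster. By (Q2), the sum of $x_i^t+z_i^t$ over the nodes of a cluster does not depend on $t$.

We count the nodes near a point $p$, and count a node twice if its dual variable is also up to date there. Define
\begin{gather*}
A^t(p,r):=\{i:\|x_i^t-p\|\le r\},\\
B^t(p,r):=\{i\in A^t(p,r):\|z_i^t-\nabla f_i(p)\|\le\kappa r\},\\
w^t(p,r):=|A^t(p,r)|+|B^t(p,r)|.
\end{gather*}
Since $L\le\kappa$,
\begin{equation}\label{eq:nest}
A^t(p',r')\subset A^t(p,r)\ \text{ and }\ B^t(p',r')\subset B^t(p,r)\quad\text{if }\|p'-p\|+r'\le r.
\end{equation}
Moreover,
\begin{equation}\label{eq:adjacent}
w^t(p,3r)\ge w^{t'}(p,r)\quad\text{if }|t-t'|\le1\text{ and }r\ge\epsilon.
\end{equation}
Indeed, a node of $A^{t'}(p,r)$ is within $2r$ of $p$ at time $t$. If its dual variable differs at the two times, then (Q3) gives $\|z_i^t-\nabla f_i(p)\|\le\kappa\epsilon+2Lr\le3\kappa r$.

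Let $\PP(r,m)$ denote the following statement.
\begin{quote}
For every $\epsilon$-quiet path and every point $p$ of its trace whose cluster is not contained in $\B(p,r)$, there is a time $t$ with $w^t(p,r)\ge m$.
\end{quote}

\begin{lem}\label{lem:growth}
(Growth across scales) Let $\delta:=\frac1{16\kappa}$, $r\ge\epsilon$ and $m\ge1$. Then $\PP(r,m)$ implies $\PP(20\kappa r,(1+\delta)m)$.
\end{lem}

\begin{proof}
Put $\rho:=16\kappa r$ and $R:=20\kappa r$. Suppose that, for some $\epsilon$-quiet path on $I$, the cluster of $p$ is not contained in $\B(p,R)$ and yet
\begin{equation}\label{eq:few}
w^t(p,R)<(1+\delta)m\quad\text{for all }t\in I.
\end{equation}
We shall find a set of nodes that is isolated from the others for some time, and almost all of whose members move by nearly the same long vector. This will contradict (Q2).

\textbf{Step 1: Two crowded balls.} By $\PP(r,m)$, there is a time $t_0$ with $w^{t_0}(p,r)\ge m$. For an interval $I'\subset I$ containing $t_0$, let $U(I')$ be the union of those clusters of the path restricted to $I'$ that meet $\B(p,r)$. Then $U(I)\not\subset\B(p,\rho)$. Enlarge $\{t_0\}$ to $I$ by adding one adjacent time after another, and let $I''$ be the first interval with $U(I'')\not\subset\B(p,\rho)$.

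Following a chain out of $\B(p,r)$, we find $p_1\in U(I'')$ with
\begin{equation}\label{eq:p1}
\rho<\|p_1-p\|\le\rho+\epsilon.
\end{equation}
The balls $\B(p,r)$ and $\B(p_1,r)$ are disjoint, and the cluster of $p_1$ on $I''$ meets the first. So $\PP(r,m)$, applied to the path on $I''$, gives $t'\in I''$ with $w^{t'}(p_1,r)\ge m$.

If $I''=\{t_0\}$, then \eqref{eq:nest} gives $w^{t_0}(p,R)\ge2m$, contrary to \eqref{eq:few}. Hence $I''$ has a predecessor $I'$, and $U(I')\subset\B(p,\rho)$. Choose $t_1\in I'$ with $|t_1-t'|\le1$. Put $p_0:=p$, $r_0:=r$ and $r_1:=3r$. By \eqref{eq:adjacent} and \eqref{eq:p1},
\begin{equation}\label{eq:two}
w^{t_s}(p_s,r_s)\ge m\quad\text{and}\quad\|p_s-p\|+r_s\le R\qquad\text{for }s=0,1.
\end{equation}

\textbf{Step 2: The conservation law.} Let $V'$ be the set of nodes that lie in $U(I')$ during $I'$. It contains $A^{t_0}(p,r)$, so $m\le2|V'|$. Let $V''$ be the set of $i\in V'$ for which $z_i^t$ is not constant on $I'$. For $i\in V''$ and $t\in I'$, the value $z_i^t$ is also taken immediately before or after a change of $z_i$ within $I'$. So (Q3) gives
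\begin{equation}\label{eq:fresh}
\|z_i^t-\nabla f_i(y)\|\le\kappa\epsilon\quad\text{for some }y\in\B(p,\rho).
\end{equation}
In particular,
\begin{equation}\label{eq:inside}
V'\subset A^t(p,R)\quad\text{and}\quad V''\subset B^t(p,R)\qquad\text{for all }t\in I'.
\end{equation}
Put $b:=p_1-p_0$ and
\[
e_s:=\sum_{i\in V'}(x_i^{t_s}-p_s)+\sum_{i\in V''}\big(z_i^{t_s}-\nabla f_i(p_s)\big),\qquad s=0,1.
\]
The vector $\sum_{V'}x_i^t+\sum_{V''}z_i^t$ is constant on $I'$. Therefore
\[
|V'|\,b+\sum_{i\in V''}\big(\nabla f_i(p_1)-\nabla f_i(p_0)\big)=e_0-e_1.
\]
Take the inner product with $b$. Monotonicity of the gradients gives
\begin{equation}\label{eq:momentum}
|V'|\,\|b\|\le\|e_0\|+\|e_1\|.
\end{equation}

\textbf{Step 3: The estimate of $e_s$.} The terms of the first sum with $i\in A^{t_s}(p_s,r_s)$ and those of the second with $i\in B^{t_s}(p_s,r_s)$ contribute at most $2\kappa r_s|V'|$ to $\|e_s\|$. By \eqref{eq:nest}, \eqref{eq:few}, \eqref{eq:two} and \eqref{eq:inside}, the number of other terms is at most
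\[
w^{t_s}(p,R)-w^{t_s}(p_s,r_s)\le\delta m\le2\delta|V'|.
\]
Every point of $\B(p,\rho)$ is within $2\|b\|$ of $p_s$. By \eqref{eq:fresh}, each of these other terms has norm at most $\max\{2\|b\|,\kappa\epsilon+2L\|b\|\}\le2\kappa\|b\|$. Now \eqref{eq:momentum} yields
\[
\|b\|\le2\kappa(r_0+r_1)+8\delta\kappa\|b\|=8\kappa r+\tfrac12\|b\|.
\]
Thus $\|b\|\le\rho$, which contradicts \eqref{eq:p1}.
\end{proof}

\begin{prop}\label{prop:confine}
(Confinement) Let $J:=\big\lceil33\kappa\log\big(1+\frac n{8\kappa}\big)\big\rceil$. Every cluster of an $\epsilon$-quiet path has diameter at most $(20\kappa)^J\epsilon$.
\end{prop}

\begin{proof}
The statement $\PP(\epsilon,1)$ is trivial, and $w^t$ takes integer values. By Lemma \ref{lem:growth}, $\PP((20\kappa)^j\epsilon,m_j)$ holds, where $m_0:=1$ and $m_{j+1}:=\lceil(1+\delta)m_j\rceil$. We have
\[
m_{j+1}-m_j\ge\max\{1,\delta m_j\}\ge\tfrac12(1+\delta m_j).
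\]
Since $\log(1+\delta/2)\ge\frac1{33\kappa}$, it follows that $1+\delta m_J>(1+\delta/2)^J\ge1+2\delta n$. So $m_J>2n$. But $w^t\le2n$, so the cluster of every point $p$ is contained in $\B(p,(20\kappa)^J\epsilon)$.
\end{proof}

\begin{thm}\label{thm:upper}
(Linear convergence under total asynchrony) Let $J$ be as in Proposition \ref{prop:confine}, and let $\Theta:=19\,n\kappa\,(20\kappa)^{2J}$. Every round of Algorithm \ref{alg} multiplies $h$ by at most $1-1/\Theta$. In particular, $T(n,\kappa)\le\Theta$.
\end{thm}

\begin{proof}
Let $D>0$ be any upper bound on the decrease of $h$ during the round. By \eqref{eq:conserve} and Lemma \ref{lem:step}, the iterates form an $\epsilon$-quiet path with $\epsilon=3\sqrt{2D}$. The edges used connect $V$, so the trace is a single cluster. Its diameter $R$ is at most $(20\kappa)^J\epsilon$.

Let $x_i$, $\ell_i$ and $h$ refer to the start of the round. The function $\ell_i$ is kept until $i$ is first active. By Lemma \ref{lem:step}(ii), there is a point $y_i$ of the trace with $(f_i-\ell_i)(y_i)\le4\kappa D$. For any point $p$ of the trace,
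\begin{equation}\label{eq:final}
h\overset{\eqref{eq:gap}}{\le}H(p)\overset{\eqref{eq:smooth}}{\le}n\big(\tfrac12R^2+8\kappa D+LR^2\big)\le n\kappa(R^2+8D).
\end{equation}
The right hand side is at most $\Theta D$, which proves the claim.
\end{proof}

\begin{rem}\label{rem:short}
(Short rounds) Suppose the round has $\bar w$ steps. The polygonal paths of the nodes have a connected union, and their total length is at most $\sqrt{2n\bar wD}$ by Lemma \ref{lem:step}(i), applied to each step with its own decrease, and the Cauchy--Schwarz inequality. Then \eqref{eq:final} allows us to replace $\Theta$ by $10n^2\kappa\bar w$. This is a bound of the kind proved in \cite{Pc}.
\end{rem}

\section{Slow convergence when all functions are quadratic}\label{sec:lower}

In this section, the graph is the path on $V=\{1,\dots,n\}$, $L\ge1$, and
\[
f_i(x)=\tfrac12\langle a_i,x\rangle^2\quad\text{with }\|a_i\|^2\le L.
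\]
We design a motion that carries all the nodes back and forth over a fixed distance, and that the algorithm follows closely for many rounds.

\subsection{Approximate trajectories}

A \emph{configuration} is a vector $\sigma=(x_i,s_i)_{i\in V}$ in the Euclidean space $(X\times\R)^n$. Its \emph{momentum} is $\sum_i(x_i+s_ia_i)$. When the momentum equals $\sum_i\bar x_i$, the configuration describes the state with $\ell_i(x)=s_i\langle a_i,x\rangle-\frac12s_i^2$. In that case $(f_i-\ell_i)(x)=\frac12(s_i-\langle a_i,x\rangle)^2$, so
\begin{equation}\label{eq:quadgap}
h=\tfrac12\|\sigma-\sigma^*\|^2,\qquad\text{where }\sigma^*:=(x^*,\langle a_i,x^*\rangle)_{i\in V}.
\end{equation}

Let $G\subset V$ be an interval and let $S\subset G$. Let $\mathcal R(G,S)$ be the subspace of configurations for which there is an $x$ with $x_i=x$ for $i\in G$ and $s_i=\langle a_i,x\rangle$ for $i\in S$. A \emph{move} on $(G,S)$ is any change of $(x_i)_{i\in G}$ and $(s_i)_{i\in S}$ that preserves the momentum. Such a change is orthogonal to $\mathcal R(G,S)$. The block step with the nodes $S$ and the edges inside $G$ is a move that ends in $\mathcal R(G,S)$. It is therefore the orthogonal projection onto this subspace.

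The \emph{cost} of a move is the larger of the squared distances to $\mathcal R(G,S)$ before and after it. The cost of a sequence of moves is the sum of their costs. A sequence of moves can be run backwards at the same cost.

\begin{lem}\label{lem:shadow}
Suppose a sequence of moves leads from $\sigma^0$ to $\sigma^m$, and the corresponding block steps lead from $\sigma^0$ to $\tau^m$. Then $\|\sigma^m-\tau^m\|^2$ is at most the cost of the moves.
\end{lem}

\begin{proof}
Let $\Pi_t$ be the projection for the $t$-th move. Since $\Pi_t\sigma^t=\Pi_t\sigma^{t-1}$,
\[
\sigma^t-\tau^t=\Pi_t(\sigma^{t-1}-\tau^{t-1})+(\sigma^t-\Pi_t\sigma^t).
\]
The two terms are orthogonal, so the claim follows by induction.
\end{proof}

It is convenient to spread one quadratic over several nodes. A \emph{spring} $a\in X$ with \emph{setting} $s$ consists of $q:=\lceil\|a\|^2/L\rceil$ host nodes with $a_i=a/\sqrt q$ and $s_i=s/\sqrt q$. The hosts are always active together, so from now on $S$ is a set of springs. A spring contributes $sa$ to the momentum. It is \emph{at rest at $x$} if $s=\langle a,x\rangle$. If all nodes of $G$ are at $x$, then the squared distance to $\mathcal R(G,S)$ is at most $\sum_{S}(s-\langle a,x\rangle)^2$. Nodes that host no spring are \emph{idle}, and have $a_i=0$ and $s_i=0$.

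\subsection{Drives}

In a \emph{glide}, all nodes of an interval $G$ go from a common point $x$ to a common point $x+v$, where $v\ne0$. The springs in a set $S$ hosted in $G$ go from rest at $x$ to rest at $x+v$, and nothing else changes. The momentum changes by
\[
Wv=:Qe,\qquad\text{where }W:=|G|\,\mathrm{Id}+\sum_{a\in S}aa^T,\quad\|e\|=1,\quad Q>0.
\]
The \emph{type} of the glide is $(e,y_0,\Delta,Q)$, where $y_0:=\langle e,x\rangle$ and $\Delta:=\langle e,v\rangle$. Since $\Delta=Q\langle e,W^{-1}e\rangle$, we have $0<\Delta\le Q/|G|$. A glide is not a move, because it changes the momentum. A drive is a collection of further springs that supplies the difference.

\begin{defn}\label{def:drive}
A \emph{drive} for the type $\theta=(e,y_0,\Delta,Q)$ and the size $\mu$ consists of an interval $U$ of nodes, a \emph{private space} $X_U\perp e$, springs in $\R e\oplus X_U$ hosted in $U$, and an initial and a final setting for each of these springs. It must have the following property, in any ambient space $X\supset\R e\oplus X_U$.

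Take any glide of type $\theta$ such that $G\supset U$, $|G|=\mu$, the springs in $S$ are hosted outside $U$, and $x$, $v$ and the springs in $S$ are orthogonal to $X_U$. Then there is a sequence of moves within $G$ that has the same effect as the glide, except that the springs of the drive go from their initial to their final settings. At least one of the moves involves all of $G$, and every spring of $S$ and of the drive is active in at least one of them.

For $\nu\le\mu$, let $\DD(\mu,\nu,c)$ be the following statement: for every type with $0<\Delta\le Q/\mu$, there is a drive for the size $\mu$ with $|U|\le\nu$ whose sequences of moves cost at most $cQ^2$.
\end{defn}

A drive in its final settings can perform the reverse of any such glide, and this returns it to its initial settings. So one drive can serve a long sequence of different glides, provided that they are alternately of type $\theta$ and reverses of glides of type $\theta$. Whenever we introduce a private space or a new unit vector, we add it to $X$ as a new orthogonal summand.

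\begin{lem}\label{lem:gear}
$\DD(\mu,1,4)$ holds for all $\mu\ge1$. If $\DD(\mu,\nu,c)$ holds and $\nu':=\nu+18\lceil2\mu/L\rceil\le\mu$, then $\DD(\mu,\nu',c/2)$ holds.
\end{lem}

\begin{proof}
For the first claim, use the single spring $e$. One move performs the glide and changes the setting of this spring from $y_0$ to $y_0-Q$. Its cost is at most $(Q+\Delta)^2\le4Q^2$.

For the second claim, let $e'$ be a new unit vector and put $\Delta':=(Q/\mu+\Delta)/18$. Consider the zigzag with vertices
\[
\xi_l:=x+\tfrac l{18}v+\begin{cases}\Delta'e'&l\text{ odd},\\0&l\text{ even},\end{cases}\qquad l=0,\dots,18.
\]
For $l=1,\dots,18$, add a spring $b_l:=\sqrt\mu\,(e+(-1)^le')$ with initial setting $\langle b_l,\xi_{l-1}\rangle$ and final setting $\langle b_l,\xi_l\rangle$. These settings depend only on the type and on $\mu$.

Replace the given glide by the 18 glides of $G$ from $\xi_{l-1}$ to $\xi_l$ with the springs $S\cup\{b_l\}$. The $l$-th of them changes the momentum by
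\[
\tfrac Q{18}e-(-1)^l\mu\Delta'e'+\mu\big(\tfrac\Delta{18}-\Delta'\big)\big(e+(-1)^le'\big)=(-1)^{l-1}Q'e',
\]
where $Q':=(2Q+\mu\Delta)/18\le Q/6$. So the odd glides have type $\theta':=(e',0,\Delta',Q')$, and the even glides are reverses of glides of type $\theta'$. One drive for $\theta'$, given by $\DD(\mu,\nu,c)$, performs them all at a cost of at most $18c(Q/6)^2=cQ^2/2$. The new drive consists of this drive and the springs $b_l$, and its private space also includes $e'$.
\end{proof}

\subsection{Driving many nodes with few}

Each use of Lemma \ref{lem:gear} takes up a fraction of order $1/L$ of the $\mu$ nodes, so it can be used only $O(L)$ times. To go further, we pass the momentum to $G$ through a chain of reservoirs, in packets of decreasing size. A transfer between two reservoirs is made by a small set of nodes that leaves the rest of $G$ for a while. Lemma \ref{lem:gear} can then be used afresh on that small set.

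Fix an integer $p\ge4$, and define
\[
g:=p\lceil\log_2(40p)\rceil,\quad L_p:=720g,\quad\mu_j:=L_p2^{\lfloor j/p\rfloor},\quad\nu_k:=2p\mu_k.
\]
Then $g\ge32$ and $\mu_j\le\mu_{j+1}\le2\mu_j$, and
\begin{equation}\label{eq:sizes}
\sum_{j=0}^k\mu_j\le\nu_k,\qquad\nu_{j-g}\le\mu_j/20\quad\text{for }j\ge g.
\end{equation}

\begin{lem}\label{lem:relay}
Let $L=L_p$. Then $\DD(\mu,\nu_k,4\cdot2^{-k/2})$ holds for all $k\ge0$ and $\mu\ge\nu_k$.
\end{lem}

\begin{proof}
We use strong induction on $k$. Fix a type $(e,y_0,\Delta,Q)$ with $0<\Delta\le Q/\mu$.

\textbf{Step 1: Smaller drives.} Let $0\le j<k$. Then $\DD(\mu_j,\mu_j/20,4\cdot2^{(g-j)/2})$ holds. For $j\ge g$ this follows from the induction hypothesis and \eqref{eq:sizes}, and for $j<g$ from $\DD(\mu_j,1,4)$. Apply Lemma \ref{lem:gear} $g$ times. Each application adds $36\mu_j/L_p=\mu_j/(20g)$ nodes, so we obtain
\begin{equation}\label{eq:small}
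\DD\big(\mu_j,\ \mu_j/10,\ 4\cdot2^{-(g+j)/2}\big).
\end{equation}

\textbf{Step 2: The layout.} Take new orthonormal vectors $e_0,\dots,e_k$. \emph{Reservoir $j$} consists of the two springs $a_j^\pm:=\sqrt{\mu_j}\,(e\pm e_j)$, hosted on an interval $Y_j$ of $4\mu_j/L_p$ nodes. When both have the setting $\sqrt{\mu_j}\,u$, we say that its \emph{level} is $u$. It then contributes $2\mu_ju\,e$ to the momentum.

Let $U$ be the concatenation $Y_0,Z_0,Y_1,\dots,Z_{k-1},Y_k$. The interval $Z_j$ contains at most five drives from \eqref{eq:small}, whose types are specified in Step 5. It is padded with idle nodes so that
\[
G_j:=Y_j\cup Z_j\cup Y_{j+1}
\]
has exactly $\mu_j$ nodes. This is possible because $12\mu_j/L_p+5\mu_j/10\le\mu_j$. By \eqref{eq:sizes}, $|U|\le\nu_k$. The private space $X_U$ is spanned by the $e_j$ and the private spaces of the smaller drives.

\textbf{Step 3: The planned motion.} For $j\ge0$ and $t\in\R$, let $\phi_j(t)$ be the integer nearest to $t/2^{j+1}$, minus $t/2^{j+1}$. Away from its jumps, this sawtooth is odd, has period $2^{j+1}$ and slope $-2^{-j-1}$, and satisfies $|\phi_j|\le\frac12$. It jumps by $+1$ at the odd multiples of $2^j$. Put $\phi_{-1}:=0$, and define
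\[
P_j:=2^{j+1-k}\Big(Q+2\Delta\sum_{i=0}^j\mu_i\Big),\qquad
\omega_j:=\frac{P_j\phi_j-P_{j-1}\phi_{j-1}}{2\mu_j}.
\]
By \eqref{eq:sizes} and $\Delta\le Q/\nu_k$, we have $P_j\le3\cdot2^{j+1-k}Q$ for $-1\le j\le k$. Hence
\begin{equation}\label{eq:omega}
\mu_j|\omega_j|\le\tfrac94\,2^{j-k}Q\qquad\text{for }0\le j\le k.
\end{equation}

Consider a glide as in Definition \ref{def:drive}. At time $t\in(0,2^k)$, the plan is for all nodes of $G$ to be at $x(t):=x+2^{-k}tv$, for the springs in $S$ to be at rest there, and for reservoir $j$ to have the level
\[
u_j(t):=\langle e,x(t)\rangle+\omega_j(t)=y_0+2^{-k}\Delta t+\omega_j(t).
\]
The limits as $t\downarrow0$ and $t\uparrow2^k$ give the initial and final settings of the reservoirs. They depend only on the type.

\textbf{Step 4: Between consecutive integers.} On such an interval, the definition of $P_j$ gives $u_j'=0$ for $j\ge1$ and $2\mu_0u_0'=-2^{-k}Q$. The nodes of $G$ and the springs in $S$ gain the momentum $2^{-k}Qe$, and reservoir $0$ loses the same amount. So the whole change is one move on $(G,S\cup\{a_0^+,a_0^-\})$. By \eqref{eq:omega}, its cost is at most $2\mu_0\sup\omega_0^2\le4^{-k}Q^2$. These $2^k$ moves cost at most $2^{-k}Q^2$ in total.

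\textbf{Step 5: At an integer.} Let $t\in(0,2^k)$ be an odd multiple of $2^j$, so that $j<k$. Only $u_j$ and $u_{j+1}$ jump at $t$, by $P_j/(2\mu_j)$ and $-P_j/(2\mu_{j+1})$. Let $\xi$ and $\xi'$ be the left and right limits of $\omega_je_j+\omega_{j+1}e_{j+1}$ at $2^j$. This vector function is odd and has period $2^{j+2}$. So it jumps
\begin{enumerate}
\item[(a)] from $\xi$ to $\xi'$ if $t\equiv2^j\pmod{2^{j+2}}$, and
\item[(b)] from $-\xi'$ to $-\xi$ if $t\equiv-2^j\pmod{2^{j+2}}$.
\end{enumerate}
For fixed $j$, the two cases alternate, beginning with (a).

We realize the jump by five glides of $G_j$ around a pentagon, while all other nodes stay at $x(t)$. Relative to $x(t)$, the routes are
\begin{align*}
\text{(a)}&\qquad0\longrightarrow\xi\overset{+}{\longrightarrow}\xi'\longrightarrow-\xi\overset{-}{\longrightarrow}-\xi'\longrightarrow0,\\
\text{(b)}&\qquad0\longrightarrow-\xi'\overset{+}{\longrightarrow}-\xi\longrightarrow\xi'\overset{-}{\longrightarrow}\xi\longrightarrow0.
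\end{align*}
A side marked $\pm$ uses the springs $a_j^\pm$ and $a_{j+1}^\pm$. An unmarked side uses no springs, and a side of length zero is omitted. For $\zeta\in\operatorname{span}\{e_j,e_{j+1}\}$ and $i\in\{j,j+1\}$,
\[
\langle a_i^\pm,x(t)\pm\zeta\rangle=\sqrt{\mu_i}\,\big(\langle e,x(t)\rangle+\langle e_i,\zeta\rangle\big).
\]
Hence each of the four springs is at rest at the start of its side, and has its required new setting at the end of it.

Let a side have the displacement $d_je_j+d_{j+1}e_{j+1}$. If it is unmarked, then it changes the momentum by $\mu_j\sum_id_ie_i$. If it is marked, then the displacement is $\pm(\xi'-\xi)$, so $\sum_i\mu_id_i=0$. The change of momentum is then
\[
\mu_j\sum_id_ie_i+\sum_i\mu_id_i(\pm e+e_i)=\sum_i(\mu_j+\mu_i)d_ie_i,
\]
whichever the mark is. In all cases the change lies in $\operatorname{span}\{e_j,e_{j+1}\}$, which is orthogonal to $x(t)$. So the type of a side depends neither on $t$ nor on the sign of its mark. Apart from these signs, route (b) is the reverse of route (a). It follows that one drive for each side of route (a) can perform that side at all the odd multiples of $2^j$, alternately forwards and backwards. These are the drives placed in $Z_j$. They begin in their initial settings, and their settings at the end depend only on the type $(e,y_0,\Delta,Q)$.

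\textbf{Step 6: The cost.} Since $|d_i|\le2\sup|\omega_i|$, \eqref{eq:omega} shows that a side changes the momentum by at most $4(\frac94+\frac92)2^{j-k}Q=27\cdot2^{j-k}Q$ in norm. There are $2^{k-j-1}$ odd multiples of $2^j$ in $(0,2^k)$. By \eqref{eq:small}, the moves of Step 5 cost at most
\begin{align*}
\sum_{j=0}^{k-1}2^{k-j-1}\cdot5\cdot\big(27\cdot2^{j-k}Q\big)^2\cdot4\cdot2^{-(g+j)/2}
&=7290\cdot2^{-g/2-k}Q^2\sum_{j=0}^{k-1}2^{j/2}\\
&\le2^{-k/2}Q^2,
\end{align*}
because $g\ge32$. With Step 4, the total is less than $4\cdot2^{-k/2}Q^2$. The moves of Step 4 involve all of $G$, and every spring is active in Step 4 or Step 5.
\end{proof}

\subsection{The lower bound}

Call a step \emph{elementary} if it is an average along one edge, or a proximal or two-cut step at one node.

\begin{prop}\label{prop:slow}
If $\DD(n,n,c)$ holds, then $T(n,\kappa)\ge\frac1{128cn}$. This bound is attained by rounds of elementary steps, whose node steps may be taken to be all proximal or all two-cut.
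\end{prop}

\begin{proof}
Consider the glide of $G=V$ from $0$ to a unit vector $e$, with $S=\emptyset$. It has $Q=n$. A drive for it gives a sequence of moves of cost at most $cn^2$ between two configurations with the same momentum. Choose the $\bar x_i$ to have this momentum as their sum. The two configurations are at least $\sqrt n$ apart, so one of them, say $\sigma^0$, satisfies $\|\sigma^0-\sigma^*\|\ge\sqrt n/2$.

Starting from $\sigma^0$, run through the moves back and forth. The block steps of each pass form a round, once we add steps at the idle nodes, which change nothing. Let $m$ be the largest even integer with $m\le\frac1{64cn}$. After $m$ passes the moves have returned to $\sigma^0$. By Lemma \ref{lem:shadow}, the algorithm is then within
\[
\sqrt{mcn^2}\le\tfrac18\sqrt n\le\tfrac14\|\sigma^0-\sigma^*\|
\]
of $\sigma^0$. By \eqref{eq:quadgap}, it retains at least $9/16$ of its starting gap. Hence $T(n,\kappa)\ge m+1\ge\frac12(m+2)\ge\frac1{128cn}$.

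It remains to replace the block steps by elementary steps. Every affine minorant of $f_i$ has the form $s_i\langle a_i,\cdot\rangle-\frac12s_i^2-\beta_i$ with $\beta_i\ge0$. So every state has a configuration $\sigma$, and $h\ge\frac12\|\sigma-\sigma^*\|^2$. Given $(G,S)$, consider the problem on the nodes of $G$ in which $f_i$ is replaced by the current $\ell_i$ at the nodes that are not active. A sweep through the edges of $G$ and the active nodes is a round for this problem, since steps at its other nodes change nothing. By Theorem \ref{thm:upper}, repeated sweeps send its gap to zero. Thus the configuration converges to its projection onto $\mathcal R(G,S)$.

There are finitely many block steps and projections are nonexpansive. With enough sweeps for each block step, the final configuration is as close as we wish to the one above, and more than half of the gap remains.
\end{proof}

\begin{thm}\label{thm:lower}
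(Slow convergence) Let $n\ge4$ and $\kappa=1+L\ge2$. Then
\begin{equation}\label{eq:low1}
T(n,\kappa)\ge\frac{2^{\lfloor\min\{n,L\}/72\rfloor}}{512\,n}.
\end{equation}
For every integer $p\ge4$ with $L\ge L_p=720p\lceil\log_2(40p)\rceil$,
\begin{equation}\label{eq:low2}
T(n,\kappa)\ge\frac1{512\,n}\Big(\frac n{4pL_p}\Big)^{p/2}.
\end{equation}
Both bounds hold already for quadratic functions, on a path, with elementary steps.
\end{thm}

\begin{proof}
Put $k:=\lfloor\min\{n,L\}/72\rfloor$. Then $1+18k\lceil2n/L\rceil\le1+\frac n2+\frac n4\le n$. So Lemma \ref{lem:gear} gives $\DD(n,n,4\cdot2^{-k})$, and Proposition \ref{prop:slow} gives \eqref{eq:low1}.

For \eqref{eq:low2}, we may assume that $L=L_p$, because $T$ is nondecreasing in $\kappa$. We may also assume that $n\ge2pL_p$, since the bound is trivial otherwise. Put $k:=p\lfloor\log_2(n/(2pL_p))\rfloor$. Then $\nu_k\le n$ and $2^{k/p}\ge n/(4pL_p)$. Now apply Lemma \ref{lem:relay} and Proposition \ref{prop:slow}.
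\end{proof}

\begin{rem}
(The starting state) The $x_i$ and $h$ are unaffected if we subtract the starting $\ell_i$ from $f_i$ and from all its later minorants, and take $\bar x_i$ to be the starting $x_i$. After a translation, the examples become ridge regression problems with at most one observation at each node, started from $x_i=0$ and zero dual variables.
\end{rem}

\begin{cor}
There are absolute constants $c,C>0$ for which \eqref{eq:main} holds.
\end{cor}

\begin{proof}
Put $\Lambda:=\kappa\log(1+n/\kappa)$, so that $\log(1+n)\le\Lambda\le n$. In Theorem \ref{thm:upper} we have $J\le33\Lambda+1$, so $\log\Theta=O(\Lambda\log\kappa)$. This is the upper bound.

For the lower bound, let $n$ and $\kappa$ be large. Suppose first that $n\le\kappa^4$, and put $m:=\min\{n,\kappa\}$. Then $\log n\le4\log m$ and $\Lambda\le4m\log\kappa$. So \eqref{eq:low1} gives $\log T\ge m/200\ge\Lambda/(800\log\kappa)$.

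Suppose next that $n>\kappa^4$. Let $p$ be the largest integer with $L_p\le L$. It is of order $\kappa/\log\kappa$, and $4pL_p\le\kappa^2\le\sqrt n$. So \eqref{eq:low2} gives $T\ge n^{p/4-1}/512$. Since $\Lambda\le\kappa\log n$, the lower bound follows.
\end{proof}

\section{Conclusion}

For smooth functions, the distributed Dykstra's algorithm has a linear rate per round that needs no bound on asynchrony. For fixed $\kappa$, the number of rounds is polynomial in $n$, and the best possible degree is $\kappa^{1+o(1)}$ as $\kappa\to\infty$. The two exponents in \eqref{eq:main} still differ by a factor of order $\log^2\kappa$. The dimension of our examples grows with $n$, and we do not know the worst case in a fixed dimension. The examples also rely on nodes that keep communicating while their dual variables are out of date. Theorem \ref{thm:upper} applies to schedules that forbid this, such as pairwise equalizing, but it is open whether they admit a bound polynomial in both $n$ and $\kappa$.

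\end{document}
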